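# A Short Proof of the Complexity of Hanoi Omega-Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hanoi omega-game (HOG) is played on a complete deterministic automaton whose transitions carry Boolean guards over input and output propositions. Filiot, Joseph, Pérez and Sunny proved that deciding whether the output player wins is $\Pi_2$-complete for reachability, safety, Büchi, co-Büchi, parity and Streett conditions, and PSPACE-complete for Muller and Emerson-Lei conditions. For Rabin conditions they obtained $\Pi_2$-hardness and membership in $\Sigma_3$. We give a short proof of this classification that assumes only the standard completeness results for quantified Boolean formulas. The upper bounds follow from two elementary inductions on the HOG itself. The same construction that gives PSPACE-hardness also closes the Rabin gap: Rabin HOGs are $\Sigma_3$-complete, already with two states.

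## 1 Introduction

Synthesis tools commonly exchange automata in the Hanoi Omega-Automata (HOA) format [1], where transitions are labeled with Boolean formulas. Splitting the propositions into inputs and outputs turns a complete deterministic HOA into a game between an environment and a controller. These Hanoi omega-games have their own track in the synthesis competition SYNTCOMP [10]. A player may have exponentially many moves at each state, so the complexity bounds for explicit games do not transfer directly.

Filiot, Joseph, Pérez and Sunny [5] classified the complexity of HOGs, and they single this out as their principal result. That classification is the theorem we reprove. Their results on language inclusion are independent of it, and we do not revisit them.

**What does the existing proof use?** The proof in [5] moves the colors from transitions to states, builds an exponential game on pairs of a state and a set of states, and translates strategies in both directions. It then invokes Borel determinacy and the memoryless determinacy of Rabin games. The Rabin case needs a further normal form, in which a strategy is described by one linear order per state. The Muller and Emerson-Lei cases rest on McNaughton's algorithm [13] and on the hardness theorem of Hunter and Dawar [9].

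**What is different here?** We work on the given automaton, and we need none of those constructions or black boxes. For a Streett condition, the controller wins exactly when the automaton stays non-empty however one input valuation is fixed at each state. This is a $\Pi_2$ statement. For a Rabin condition, the controller wins exactly when she can confine the play to a set of transitions in which every run is accepting. This is a $\Sigma_3$ statement. Both characterizations follow from one lemma. For an arbitrary Emerson-Lei condition, we replace transitions one at a time by immediate wins or losses, until the game lasts a single round.

**Which ideas are borrowed?** Lemma 3 is a form of the classical fact that Rabin objectives need no memory (see [3, 17]). We prove it by the interleaving method of Gimbert and Zielonka [6] and Kopczyński [11]. Le Roux [12] gives a related reduction to one-player games.

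The round-robin step in Lemma 10 goes back to McNaughton [13] and Zielonka [17]. Recursions that turn positions into immediate wins or losses occur in Rabin's algorithm, as reconstructed by Di Stasio and Vardi [2], and in Haddad's proof for parity games [7]. Hausmann, Lehaut and Piterman [8] also solve Emerson-Lei games from one-step tests, using nested fixpoints.

Our lower bounds use one Rabin pair per literal, after Emerson and Jutla [3], and Muller sets nested along a quantifier prefix, after Hunter and Dawar [9]. The short reduction in Lemma 2 is the one from [5].

**Contributions.** We give complete proofs of the bounds in the last column of the table. To our knowledge, the $\Sigma_3$ lower bound is new. Section 5 adapts the upper bounds to first-order guards that are closed under Boolean connectives, given an oracle for their $\exists^*\forall^*$ sentences.

| Winning condition | In [5] | Here |
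|---|---|---|
| Reachability, safety, Büchi, co-Büchi, parity, Streett | $\Pi_2$-complete | $\Pi_2$-complete (Theorem 5) |
| Rabin | $\Pi_2$-hard, in $\Sigma_3$ | $\Sigma_3$-complete (Theorem 8) |
| Muller (exact sets, see Remark 12), Emerson-Lei | PSPACE-complete | PSPACE-complete (Theorem 11) |

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and identify the truth values with $0$ and $1$. The set of valuations of a set $\mathit{AP}$ of propositions is $\mathrm{Val}(\mathit{AP})$. An element *recurs* in a sequence if it occurs there infinitely often.

**Quantified Boolean Formulas.** Let $\varphi$ be quantifier-free, and let $\bar x,\bar y,\bar z$ be tuples of Boolean variables. Truth is $\Pi_2$-complete for sentences $\forall\bar x\,\exists\bar y\,\varphi$ and $\Sigma_3$-complete for sentences $\exists\bar z\,\forall\bar x\,\exists\bar y\,\varphi$ [14, 16]. For an arbitrary quantifier prefix it is PSPACE-complete [15]. Sections 3 and 4 use no other external result.

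## 3 Hanoi Omega-Automata

An HOA $\mathcal A$ has a finite set $Q$ of states, some of them initial, and a finite set $\Delta$ of transitions. Each transition has a source, a target, a color in $[d]$, and a *guard*, which is a Boolean formula over $\mathit{AP}$. The automaton is *complete and deterministic* if it has one initial state and, at each state, every valuation satisfies the guard of exactly one outgoing transition.

A *run* is an infinite path of transitions from an initial state. It reads a sequence of valuations if each valuation satisfies the corresponding guard. The language $\mathcal L_\alpha(\mathcal A)$ consists of the sequences read by runs that satisfy the acceptance condition $\alpha$.

**Acceptance Conditions.** For $C\subseteq[d]$, the atom $\mathsf{Inf}(C)$ says that some color of $C$ recurs, and $\mathsf{Fin}(C)$ is its negation. An *Emerson-Lei* condition is a Boolean combination of such atoms. Its value depends only on the set of recurring colors, so we may call a set of colors *accepting*. This property is testable in polynomial time. The special cases are as follows.

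- *Rabin:* $\bigvee_i(\mathsf{Inf}(E_i)\wedge\mathsf{Fin}(F_i))$, for a list of pairs $(E_i,F_i)$.
- *Streett:* the negation $\bigwedge_i(\mathsf{Fin}(E_i)\vee\mathsf{Inf}(F_i))$ of a Rabin condition.
- *Büchi* and *co-Büchi:* $\mathsf{Inf}(B)$ and $\mathsf{Fin}(B)$. These are the Streett conditions with the single pair $([d],B)$ and $(B,\emptyset)$, respectively.
- *Parity:* the largest recurring color is even. This is the Streett condition with a pair $(\{c\},\{c+1,\dots,d\})$ for each odd $c$.
- *Muller:* the set of recurring colors equals one of the sets in a given list.

A *reachability* condition asks that some color of a set $R$ occur, and a *safety* condition asks that all colors lie in a set $S$. Redirect the transitions colored in $R$ (respectively, outside $S$) to a new sink whose loop has guard $\mathsf{True}$ and a fresh color $c$. The condition becomes $\mathsf{Inf}(\{c\})$ (respectively, $\mathsf{Fin}(\{c\})$). The language is unchanged, and a complete deterministic automaton remains so. For upper bounds we therefore treat both as Streett conditions.

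We need one fact about automata. It is proved in [5] by shortening lassos, but the classical certificate [4] is enough.

**Lemma 1.** *Non-emptiness of HOAs with Emerson-Lei acceptance is in NP.*

*Proof.* Guess sets $\emptyset\ne T\subseteq H\subseteq\Delta$ and a satisfying valuation for each guard in $H$. Check that $T$ forms a strongly connected graph, that it is reachable within $H$ from an initial state, and that its set of colors is accepting.

An accepting run on a word provides such a guess: $H$ contains the transitions it uses, and $T$ those that recur. Conversely, a successful guess gives an accepted word by walking to $T$ and then repeating a closed walk in $T$ that covers $T$. ∎

## 4 Two-Player Hanoi Omega-Games

A HOG $\mathcal G$ consists of a complete deterministic HOA $\mathcal A$ with initial state $q_0$, a condition $\alpha$, and a partition of $\mathit{AP}$ into inputs and outputs. Let $X$ and $Y$ be the sets of input and output valuations. We write $\delta(q,x,y)$ for the *transition* leaving $q$ whose guard is satisfied by $(x,y)\in X\times Y$.

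A play starts at $q_0$. At *position* $q$, Player In (he) chooses a *move* $x\in X$. At position $(q,x)$, Player Out (she) chooses a move $y\in Y$. The play then takes $\delta(q,x,y)$ and continues at its target. Out wins the play if the resulting run satisfies $\alpha$, and In wins it otherwise.

A strategy selects a player's moves from the history. It is *memoryless* if it looks only at the current position. A player *wins the game* if some strategy of that player wins all plays consistent with it. At most one player does so. *Solving* a HOG means deciding whether Out wins.

For an Emerson-Lei condition, a finite prefix never affects the winner of a play. We say that Out *wins* the accepting sets of colors and In wins the other sets.

We begin with the lower bound that is common to all conditions.

**Lemma 2.** *Solving HOGs is $\Pi_2$-hard for every type of condition in Section 3.*

*Proof.* Given $\forall\bar x\,\exists\bar y\,\varphi$, take $\bar x$ as inputs and $\bar y$ as outputs. From $q_0$, the guards $\varphi$ and $\neg\varphi$ lead to two different sinks. Give color $2$ to the first transition and to the loop on its sink, and color $1$ to the other transition and loop. Each type of condition can accept $2^\omega$ and reject $1^\omega$. Out then wins exactly when the sentence is true. ∎

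**Fixing the Moves of One Player.** The next lemma yields the upper bounds for both Streett and Rabin conditions.

**Lemma 3.** *In a HOG with an Emerson-Lei condition, let $P$ be a player and $O$ the opponent. Suppose that the sets of colors won by $O$ are closed under union. If every memoryless strategy of $P$ is consistent with some play won by $O$, then $O$ wins the game.*

*Proof.* Prescribe a move at some of the positions of $P$, and leave $P$ free at the others. We show that $O$ wins every game restricted in this way, by induction on the number of free positions of $P$. If there are none, the prescriptions form a memoryless strategy, and $O$ follows the play given by the hypothesis.

Otherwise, let $u$ be a free position. For each move $m$ at $u$, induction gives $O$ a winning strategy $\sigma_m$ in the game where $m$ is also prescribed at $u$. If some $\sigma_m$ keeps all plays away from $u$, it wins without that extra prescription. So assume that every $\sigma_m$ allows a history ending in $u$. Its continuation $\tau_m$ after that history wins from $u$, provided that $P$ always chooses $m$ there.

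Now $O$ follows any one $\sigma_m$ until $u$ is visited, and wins if this never happens. From then on, the visits to $u$ cut the play into *excursions*; if there is a last one, it is infinite. During an excursion that $P$ opens with $m$, player $O$ follows $\tau_m$, as if the history consisted only of the excursions opened with $m$. These excursions therefore concatenate to a finite or infinite play $\pi_m$ that is consistent with $\tau_m$ and always uses $m$ at $u$.

There are finitely many moves. Hence some $\pi_m$ is infinite, and the set of recurring colors of the whole play is the union of those of the infinite $\pi_m$. Player $O$ wins each of these sets, and so wins their union. ∎

The accepting sets of a Streett condition are closed under union. Indeed, given two accepting sets and a pair $(E_i,F_i)$, either one of the sets meets $F_i$ or both avoid $E_i$.

**Lemma 4.** *Solving Streett HOGs is in $\Pi_2$.*

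*Proof.* A memoryless strategy of In is a map $f:Q\to X$, which has polynomial size. Let $\mathcal A_f$ be the HOA over the outputs obtained by substituting $f(q)$ into the guards leaving each state $q$. Its accepted words describe the plays that are consistent with $f$ and won by Out. We claim that
$$
\text{Out wins }\mathcal G\iff\forall f:Q\to X,\quad\mathcal L_\alpha(\mathcal A_f)\ne\emptyset .
$$
For the forward direction, play a winning strategy against $f$. The converse is Lemma 3 with $P=\text{In}$. By Lemma 1, the right-hand side is a $\Pi_2$ property. ∎

Lemmas 2 and 4 give the first part of the classification.

**Theorem 5.** *Solving HOGs is $\Pi_2$-complete for each of the reachability, safety, Büchi, co-Büchi, parity and Streett conditions.*

**The Pointing Arena.** The two remaining lower bounds share a construction. Let $\varphi$ be a Boolean formula over inputs and outputs, and let $\bar z=(z_1,\dots,z_n)$, with $n\ge1$, be among the inputs. Add fresh outputs $s_1,\dots,s_{n-1}$ and put $\mathit{sel}_i=s_i\wedge\bigwedge_{j<i}\neg s_j$, reading $s_n$ as $\mathsf{True}$. Every valuation satisfies exactly one $\mathit{sel}_i$, and Out chooses which one.

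The arena has an initial state $q_0$ and a sink. Its colors are $\top$ and the pairs $(i,b)\in[n]\times\{0,1\}$. Its transitions are:

- a transition from $q_0$ to the sink with guard $\varphi$, and a loop on the sink with guard $\mathsf{True}$, both colored $\top$;
- for each $(i,b)$, a loop on $q_0$ with guard $\neg\varphi\wedge\mathit{sel}_i\wedge(z_i=b)$ and color $(i,b)$.

This automaton is complete and deterministic. In each round at $q_0$, In announces a value of $\bar z$. Unless $\varphi$ holds, Out *points at* an index $i$, and the color records the announced value of $z_i$.

**Rabin Games.** Here we let Out win if she keeps pointing at a variable whose recorded value eventually stops changing.

**Lemma 6.** *Solving Rabin HOGs with two states is $\Sigma_3$-hard.*

*Proof.* Given $\exists\bar z\,\forall\bar x\,\exists\bar y\,\varphi$, make $\bar z,\bar x$ inputs and $\bar y$ outputs. Take the pointing arena with the Rabin pairs $(\{\top\},\emptyset)$ and $(\{(i,b)\},\{(i,1-b)\})$ for all $(i,b)$.

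Suppose that the sentence is true, with witness $\bar a$ for $\bar z$. If In announces $\bar a$, Out chooses $\bar y$ so that $\varphi$ holds. Otherwise she selects an $i$ with $z_i\ne a_i$. A play that avoids the sink then shows only colors of the form $(i,1-a_i)$. One of these recurs while $(i,a_i)$ never occurs, so Out wins.

Suppose that the sentence is false. In maintains an assignment $\bar a$, initially arbitrary. He announces it together with a value of $\bar x$ that falsifies $\varphi$ for all $\bar y$, and he flips $a_i$ whenever Out points at $i$. The sink is never reached. For each $i$, the colors $(i,0)$ and $(i,1)$ alternate, so both recur or neither does. Thus In wins. ∎

**Lemma 7.** *Solving Rabin HOGs is in $\Sigma_3$.*

*Proof.* For $H\subseteq\Delta$, let $\mathcal A|_H$ keep only the transitions in $H$. We claim that Out wins if and only if some $H$ satisfies
$$
\forall q\,\forall x\,\exists y\ \ \delta(q,x,y)\in H
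\qquad\text{and}\qquad
\mathcal L_{\neg\alpha}(\mathcal A|_H)=\emptyset .
$$
The first requirement is in $\Pi_2$, and the second is in coNP by Lemma 1. So the claim gives the bound.

Given such an $H$, Out wins by always staying in it. Conversely, suppose that Out wins, so that In does not. The condition $\neg\alpha$ is Streett. By Lemma 3 with $P=\text{Out}$, she therefore has a memoryless winning strategy $g:Q\times X\to Y$. The set
$$H=\{\delta(q,x,g(q,x))\mid q\in Q,\ x\in X\}$$
meets the first requirement. In can produce any run of $\mathcal A|_H$ against $g$, by choosing at each step an $x$ that put the next transition into $H$. All these runs thus satisfy $\alpha$, which gives the second requirement. ∎

Together, Lemmas 6 and 7 settle the Rabin case.

**Theorem 8.** *Solving Rabin HOGs is $\Sigma_3$-complete. Hardness holds already for two states.*

**Muller and Emerson-Lei Games.** A Muller condition lets the pointing arena handle any number of quantifier alternations.

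**Lemma 9.** *Solving Muller HOGs is PSPACE-hard.*

*Proof.* Consider a sentence $\mathsf Q_1z_1\cdots\mathsf Q_nz_n\,\varphi$. Say that Out *owns* the existential variables and In owns the universal ones. Take the pointing arena with all of $\bar z$ as inputs, and let $L_i=\{(j,b)\mid i<j\le n,\ b\in\{0,1\}\}$. Modify each transition colored $(i,b)$ so that it returns to $q_0$ along a fresh path, with guards $\mathsf{True}$, that shows exactly the colors of $L_i$.

Suppose that a play avoids the sink, and let $i$ be the least index pointed at infinitely often. Its recurring colors are those of $L_i$, together with one or both of $(i,0)$ and $(i,1)$. We let the owner of $z_i$ win if exactly one of the two recurs, and the other player win if both do. Out wins the plays that reach the sink. This is the Muller condition with the following list of at most $2n+1$ sets:

- $\{\top\}$;
- $L_i\cup\{(i,0)\}$ and $L_i\cup\{(i,1)\}$, for existential $z_i$;
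- $L_i\cup\{(i,0),(i,1)\}$, for universal $z_i$.

Let $W$ be Out if the sentence is true, and In if it is false. We show that $W$ wins. There are Skolem functions that compute each variable of $W$ from the variables of smaller index, such that every assignment obeying them makes $\varphi$ true if $W=\text{Out}$, and false if $W=\text{In}$. Player $W$ maintains such an assignment $\bar a$ and plays at $q_0$ as follows.

- If $W=\text{In}$, he announces $\bar a$. The sink is never reached, and pointing at $i$ produces the color $(i,a_i)$.
- If $W=\text{Out}$, an announcement that satisfies $\varphi$ wins for her at once. Any other announcement differs from $\bar a$ at some index $i$. She points at that index, which produces the color $(i,1-a_i)$.

Whenever the variable $z_i$ pointed at belongs to the opponent of $W$, player $W$ flips $a_i$ and recomputes the variables owned by $W$ that have larger index. Otherwise $\bar a$ is unchanged.

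Take a play that avoids the sink, and let $i$ be as above. Eventually no smaller index is pointed at. If $W$ owns $z_i$, then $a_i$ is constant from that time on, so exactly one of $(i,0)$ and $(i,1)$ recurs. Otherwise $a_i$ flips precisely when $i$ is pointed at, so both recur. In either case $W$ wins. ∎

For the upper bound we allow plays to end early. A *verdict* is a partial map $\beta:\Delta\rightharpoonup\{\text{In},\text{Out}\}$, and the transitions outside its domain are *open*. In the game $\mathcal G_\beta$, a play stops as soon as it takes a transition $t$ that is not open, and $\beta(t)$ wins it. Infinite plays are judged by $\alpha$. We write $\beta[t\mapsto P]$ for the verdict that also awards the open transition $t$ to player $P$.

**Lemma 10.** *Let $\mathcal G$ be an Emerson-Lei HOG and $\beta$ a verdict. From each state, one of the players wins $\mathcal G_\beta$. These winners can be computed in polynomial space.*

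*Proof.* We use induction on the size of the set $U$ of open transitions. If $U=\emptyset$, the game lasts one round. Out wins from $q$ if $\forall x\,\exists y\ \beta(\delta(q,x,y))=\text{Out}$, and In wins otherwise.

If $U\ne\emptyset$, let $P$ be the player who wins the set of colors of $U$, and let $O$ be the opponent. By induction we know the winners in $\mathcal G_{\beta[e\mapsto P]}$ for each $e\in U$. We use them to find some $t\in U$ and a player $W$ who wins $\mathcal G_\beta$ from the target of $t$.

1. Suppose that, for some $e,t\in U$, player $O$ wins $\mathcal G_{\beta[e\mapsto P]}$ from the target of $t$. The winning strategy never lets $e$ be taken, so it also wins $\mathcal G_\beta$. Take this $t$ and $W=O$.

2. Otherwise, $P$ wins every $\mathcal G_{\beta[e\mapsto P]}$ from the target of every open transition. Starting at such a target, $P$ goes cyclically through the elements $e$ of $U$, following a winning strategy for $\mathcal G_{\beta[e\mapsto P]}$ until $e$ is taken, and then starting afresh with the next element. If there is a last phase, its strategy wins the play. If there is none, the recurring transitions are exactly those of $U$, and $P$ again wins. Take any $t\in U$ and $W=P$.

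Now apply induction to $\beta[t\mapsto W]$. Whoever wins that game from a state $q$ also wins $\mathcal G_\beta$ from $q$, by following the same strategy until $t$ is taken. If this happens, that player must be $W$, and can continue with a winning strategy from the target of $t$.

This proof is a recursive algorithm of depth at most $|\Delta|$. The calls at each level are made one after another. Each level stores only a verdict, two transitions and a table of winners. The base case enumerates the pairs $(x,y)$. The space used is therefore polynomial. ∎

The empty verdict gives back $\mathcal G$, and a Muller list translates into an Emerson-Lei formula of polynomial size. Lemmas 9 and 10 thus complete the classification.

**Theorem 11.** *Solving HOGs is PSPACE-complete for Muller and for Emerson-Lei conditions.*

**Remark 12.** We use the standard Muller condition, as does the treatment of Muller games in [5, Section 5]. The formula displayed in [5, Section 3] asks only that the recurring colors *contain* a listed set. Under that reading the accepting sets are closed under union, so the proofs of Lemmas 2 and 4 show that the problem is $\Pi_2$-complete.

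## 5 Symbolic Games

In the symbolic games of [5], moves are tuples over the domain of a fixed structure $\mathcal M$, and guards belong to a set $\mathcal F$ of first-order formulas. We assume that $\mathcal F$ is closed under Boolean connectives and that the arena is complete and deterministic over $\mathcal M$. Let $K$ be the set of sentences $\exists\bar x\,\forall\bar y\,\varphi$, with $\varphi\in\mathcal F$, that are true in $\mathcal M$.

We use one further classical result. Whether an explicit graph has an infinite path from a given vertex that satisfies a given Streett condition is decidable in polynomial time [4].

**Proposition 13.** *Under these assumptions, solving symbolic games is in $\mathrm{coNP}^K$ for the conditions of Theorem 5, in $\mathrm{NP}^K$ for Rabin conditions, and in $\mathrm{PSPACE}^K$ for Emerson-Lei conditions. In particular, these games are decidable when $K$ is.*

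*Proof.* Say that In *enforces* $H\subseteq\Delta$ at $q$ if $\exists x\,\forall y\ \delta(q,x,y)\in H$, and that Out does so if $\forall x\,\exists y\ \delta(q,x,y)\in H$. The first property is a query to $K$, since membership in $H$ is a disjunction of guards. The second is the negation of the first for $\Delta\setminus H$. The proof of Lemma 10 consults the guards only through such tests, which gives the Emerson-Lei bound.

Only the transitions of a play matter. We may therefore let In choose at $q$ one of the finitely many sets of the form $\{\delta(q,x,y)\mid y\in Y\}$, and let Out choose an element of it. This game has finitely many positions and moves, so the proof of Lemma 3 applies to it. Let $P$ be In for a Streett condition and Out for a Rabin condition. Then either the opponent of $P$ wins, or $P$ has a memoryless winning strategy.

As in Lemma 7, consider the set of transitions that such a strategy allows. It follows that $P$ wins if and only if there is a set $H$ that $P$ enforces at every state and in which all infinite paths from $q_0$ are won by $P$. Guess $H$, check the first property with the oracle, and check the second with the Streett test above. ∎
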